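# ON THE EXACT SELECTION OF THE BEST BIN WIDTH FOR ESTIMATING A SMOOTH DENSITY

Claude

*Autonomous unpublished manuscript*

> Local linear density estimators of order $r$ built on a grid of mesh $1/N$ are considered. Examples are histograms, frequency polygons, binned kernel estimators and wavelet projections. For compactly supported densities with more than $r+\frac12$ derivatives, a data-driven integer $N$ is shown to *equal* the minimizer of integrated square error, with probability tending to one. Over the same densities, for an unbinned kernel of bounded variation, every selector errs by order $N^{1/2}$ in the worst case. The selected grid estimator has smaller mean integrated square error than the best nonrandom choice. For the histogram, the smoothness index $\frac32$ cannot be lowered.

*Key words and phrases.* Bandwidth, bin width, cross-validation, histogram, integrated square error, smoothing parameter selection.

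## 1. Introduction.

Many standard estimators of a density $f$ from independent observations $X_1,\dots,X_n$ have the form

$$\hat f_N(x)=n^{-1}\sum_{i=1}^n N A(Nx,NX_i),$$

where $A$ is a fixed function and $1/N$ is the bandwidth or bin width. Taking $A(x,y)=K(x-y)$ gives the kernel estimator. Taking $A$ to be the indicator of $\lfloor x\rfloor=\lfloor y\rfloor$ gives the histogram. The best value of $N$ for the observed sample is the minimizer, $\hat N_f$, of

$$\Delta(N,f)=\int(\hat f_N-f)^2 .$$

The best nonrandom value minimizes $M(N,f)=E_f\Delta(N,f)$.

Selectors $\hat N$ with $\Delta(\hat N,f)/\Delta(\hat N_f,f)\to1$ have long been available. See Hall (1983) and Stone (1984) for kernel estimators, Stone (1985) for histograms, and Lerasle (2012) and Lerasle, Magalhães and Reynaud-Bouret (2016) for general linear estimators. Hall and Marron (1987a) asked how closely $\hat N_f$ itself can be approached. For a smooth nonnegative kernel they proved that no selector has relative error of smaller order than $n^{-1/10}$, the order attained by least squares cross-validation (Hall and Marron (1987b)). In terms of $N$, the unavoidable error is of order $N^{1/2}$. Hall and Johnstone (1992) later found the best constant.

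That bound has been a leading argument for giving up $\hat N_f$ and aiming at the minimizer of $M$ (see Jones (1991)). The latter is also the usual target for histograms (Wand (1997)).

The present paper shows that the bound depends on the translation invariance of the kernel estimator. Suppose instead that the estimator is built on a grid of mesh $1/N$, with $N$ an integer, and that $f$ is compactly supported and sufficiently smooth. Then an explicit selector satisfies

$$P_f[\hat N=\hat N_f]\to1. \tag{1.1}$$

This is so even for a binned kernel estimator, however small the fixed ratio of bin width to bandwidth. The selector improves on the best nonrandom $N$ by a relative amount of order $(N^{-1}\log n)^{1/2}$. For the histogram that amount is $n^{-1/6}(\log n)^{1/2}$, and cross-validation obtains asymptotically none of it.

The reason for (1.1) can be read from

$$\Delta(N,f)=\int\hat f_N^2-2\int \hat f_Nf+\int f^2 .$$

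Only the middle term needs to be estimated, and the unavoidable part of the error in estimating it is a gentle tilt in $N$. For a kernel estimator, $\Delta$ is locally a parabola, and a tilt moves its vertex. For a grid estimator, passing from $N$ to $N+1$ slides the grid across the data by an appreciable fraction of a bin, so $\Delta$ is jagged. The jags are observable, and the deepest beats the runner-up by more than the tilt can offset.

Section 2 states the results and Section 3 comments on them. Section 4 isolates the fact about the runner-up, which needs no grid. The later sections and the Appendix give the proofs.

## 2. Main theorems.

Let $A$ be bounded and measurable, vanish when $|x-y|$ exceeds some constant, and satisfy $A(x+1,y+1)=A(x,y)$. Assume that it has *order* $r\ge1$. This means that, identically,

$$\int A(x,y)\,dx=\int A(x,y)\,dy=1,\qquad \int A(x,y)(y-x)^j\,dy=0\quad(0<j<r),$$

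while the periodic function $b(x)=\int A(x,y)(y-x)^r\,dy/r!$ is not almost everywhere zero. Put

$$G(y,z)=\int A(x,y)A(x,z)\,dx .$$

Call the estimator *anchored* if $G$ is not almost everywhere equal to a function of $y-z$. Kernel estimators are not anchored. The grid estimators mentioned above are, by Remark 3.1.

For $r<s\le r+1$, let $\mathscr F_s$ be the class of densities on the line that vanish outside $[-B,B]$ and have $r$ derivatives, with

$$|f^{(r)}(x)-f^{(r)}(y)|\le B|x-y|^{s-r}.$$

The constant $B$ is fixed, and is large enough that some infinitely differentiable member satisfies this inequality with $B/2$ in place of $B$. Define

$$\nu=n^{1/(2r+1)},\qquad \sigma=\nu^{1/2}/n .$$

The best $N$ is of order $\nu$. There $M$ is of order $\nu/n=\nu^{-2r}$, and $\Delta$ fluctuates on the scale $\sigma$. Unless otherwise stated, $N$ ranges over the integers in $[\log n,n]$, and ties go to the smallest value.

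To define the selector, take a compactly supported Lipschitz function $L$ with $\int L=1$ and $\int u^jL(u)\,du=0$ for $1\le j\le r$. Put

$$\rho=\exp\{-(\log n)^{1/2}\},\qquad m=\rho\nu,\qquad L_m(u)=mL(mu),$$

and write $A_N(x,y)=NA(Nx,Ny)$. Let $\hat N$ minimize

$$S(N)=\int\hat f_N^2-\frac{2}{n(n-1)}\sum_{i\ne j}\int A_N(x,X_i)L_m(x-X_j)\,dx$$

over the integers in $[\nu/\log n,\ \nu\log n]$. Neither $s$ nor $B$ is used.

**THEOREM 2.1.** *If the estimator is anchored and $s>r+\frac12$, then*

$$\lim_{n\to\infty}\ \inf_{f\in\mathscr F_s}P_f[\hat N=\hat N_f]=1 .$$

The next result shows that smoothness of $f$ alone does not produce this conclusion. It is the bound of Hall and Marron, adapted to the present class. Here and below, $\tilde N$ denotes an arbitrary measurable function of the sample.

**THEOREM 2.2.** *If $A(x,y)=K(x-y)$ with $K$ of bounded variation, then for $r<s\le r+1$,*

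$$\lim_{\varepsilon\to0}\ \liminf_{n\to\infty}\ \inf_{\tilde N}\ \sup_{f\in\mathscr F_s}P_f\big[|\tilde N-\hat N_f|>\varepsilon\nu^{1/2}\big]=1 .$$

The third theorem measures what is gained by finding $\hat N_f$. Let $\hat N_c$ minimize the cross-validation criterion of Rudemo (1982),

$$CV(N)=\int\hat f_N^2-\frac2{n(n-1)}\sum_{i\ne j}A_N(X_i,X_j).$$

**THEOREM 2.3.** *Under the conditions of Theorem 2.1 there are constants $0<c<C<\infty$ such that, for large $n$ and uniformly in $f\in\mathscr F_s$,*

$$c\,\sigma(\log n)^{1/2}\le \min_N M(N,f)-E_f\Delta(\hat N_f,f)\le C\sigma(\log n)^{1/2}, \tag{2.1}$$

$$E_f\Delta(\hat N,f)=E_f\Delta(\hat N_f,f)+o(\sigma). \tag{2.2}$$

*If in addition $A$ is the kernel of an orthogonal projection, as for the histogram, then*

$$E_f\Delta(\hat N_c,f)\ge\min_NM(N,f)-o(\sigma). \tag{2.3}$$

Finally, the half derivative required in Theorem 2.1 cannot in general be reduced.

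**THEOREM 2.4.** *For the histogram, which has $r=1$, and for $1<s<\frac32$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde N}\ \sup_{f\in\mathscr F_s}P_f[\tilde N\ne\hat N_f]>0 .$$

## 3. Remarks.

**REMARK 3.1.** The estimator is anchored whenever the functions $A(\cdot,y)$, $0\le y\le1$, span a finite-dimensional space. In that case $G$ defines an operator of finite rank on $L^2[0,1]$. Suppose that $G(y,z)=g(y-z)$. Then $g$ has compact support and integral one, and its Fourier transform is nonnegative and analytic, hence positive almost everywhere. The operator is therefore injective, a contradiction.

This covers the histogram, and the projections onto piecewise polynomials or onto Daubechies scaling spaces. It also covers

$$A(x,y)=\sum_jw_j\,\Lambda\big(x-\lfloor y\rfloor-\tfrac12-j\big),$$

where the $w_j$ are finitely many symmetric nonnegative weights with sum one. With $\Lambda(u)=(1-|u|)_+$ this is the linearly interpolated binned kernel estimator, of order 2, and the case $w_0=1$ is the frequency polygon. With $\Lambda$ the indicator of $[-\frac12,\frac12)$ it is the averaged shifted histogram, of order 1. See Scott (1992) for these estimators.

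**REMARK 3.2.** Suppose $A$ is symmetric and nonnegative definite. As an operator it is then the nonnegative square root of $G$, and so commutes with translations if $G$ does. Thus every estimator of this kind is either anchored or a kernel estimator.

**REMARK 3.3.** The restriction to integers does not account for Theorem 2.1, since Theorem 2.2 has the same restriction. By (6.2) below, about $\nu^{3/4}$ integers have $M$ within $\sigma$ of its minimum. Theorem 2.1 is consistency in the sense of Shao (1997), in a problem where a growing number of candidates are equally good to first order.

**REMARK 3.4.** The separation of $\Delta$ into an observable part and a smooth unknown part follows Hall and Johnstone (1992), whose local argument also underlies the proof of Theorem 2.2. The criterion $S$ is a relative of smoothed cross-validation (Hall, Marron and Park (1992)) and of the double kernel method (Devroye (1989)). It is essential here that $\int\hat f_N^2$ is left unsmoothed.

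Lindeberg's method applied to a smoothed maximum is used by Chatterjee (2006) and by Chernozhukov, Chetverikov and Kato (2013). The Gaussian identity (5.4) is standard in the study of Gibbs measures (see Chatterjee (2014)).

**REMARK 3.5.** Several cases are left open. One is the boundary $s=r+\frac12$. Another is sharpness of that index for estimators other than the histogram. A third is that of estimators which are neither anchored nor of kernel type.

As in Hall and Marron (1987a), $A$ is fixed and only the smoothing parameter is chosen. An estimator of higher order would converge faster over $\mathscr F_s$. The results are asymptotic, and nothing is claimed about the sample size needed for (1.1) to take effect.

## 4. A wider view.

The main step is that the smallest integrated square error in a family is unlikely to have a close rival. This has nothing to do with periodicity.

In this section and the next, $\nu$ is any number in $[n^{1/B},n]$, $\sigma=\nu^{1/2}/n$, and $f$ is any density bounded by $B$. Consider estimators $n^{-1}\sum_iA_t(x,X_i)$, indexed by a set $T$ with at least 2 and at most $n^B$ elements. Write $A_t$ also for the integral operator with kernel $A_t$, and $A_t^*$ for its adjoint. Put $G_t(y,z)=\int A_t(x,y)A_t(x,z)\,dx$. Assume that

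$$|A_t|\le B\nu,\qquad A_t(x,y)=0\ \text{ for }|x-y|>B/\nu,\qquad |A_tf-f|\le B(\nu/n)^{1/2}, \tag{4.1}$$

and that for all $t\ne u$,

$$\iint[G_t(y,z)-G_u(y,z)]^2f(y)f(z)\,dy\,dz\ge\nu/B. \tag{4.2}$$

Let $\Delta_t$ be the integrated square errors, and let $\Delta_{(1)}\le\Delta_{(2)}$ be the two smallest.

**THEOREM 4.1.** *Under these assumptions there are $C$ and $n_0$, depending only on $B$, such that for $n\ge n_0$ and $0<\gamma\le1$,*

$$P_f\big[\Delta_{(2)}-\Delta_{(1)}\le\gamma\sigma\big]\le C\gamma(\log n)^{1/2}+(\log n)^C\gamma^{-3}\nu^{-1/2}.$$

For the kernel estimators of Theorem 2.2, condition (4.2) fails at neighboring values of $N$. For an anchored estimator it holds even for $N$ and $N+1$.

## 5. Proof of Theorem 4.1.

The lemmas numbered 6.1 to 6.4 are stated in Section 6 and proved in the Appendix. The letters $c$ and $C$ denote positive constants whose values may change. All bounds are uniform in the density and in the indices involved.

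Write $\xi=O^*(a)$ if, for some $C$ and all large $n$,

$$(E|\xi|^q)^{1/q}\le(q\log n)^Ca\qquad\text{for every }q\ge2 .$$

Such bounds may be added and multiplied. They also hold for the maximum of $n^C$ variables, as is seen by using the moment of order $q+\log n$. An event has *high probability* if its complement has probability $O(n^{-D})$ for every $D$. By Markov's inequality with $q=(\log n)^2$, the relation $\xi=O^*(a)$ implies $|\xi|\le(\log n)^{C}a$ with high probability.

For a function $W(y,z)$, put

$$\bar W(y,z)=W(y,z)-EW(y,X_1)-EW(X_1,z)+EW(X_1,X_2).$$

Expanding the square shows that $\Delta_t$ has the form

$$Z_t=\mu_t+n^{-1}\sum_i\lambda_t(X_i)+n^{-2}\sum_{i\ne j}\bar G_t(X_i,X_j). \tag{5.1}$$

Here $\mu_t=E\Delta_t$, and $\lambda_t$ is the function

$$2A_t^*(A_tf-f)(y)+n^{-1}\bar G_t(y,y) \tag{5.2}$$

minus its mean. By (4.1),

$$|\lambda_t|\le C(\nu/n)^{1/2},\qquad |G_t|\le C\nu,\qquad G_t(y,z)=0\ \text{ for }|y-z|>C/\nu. \tag{5.3}$$

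It follows that $|\bar G_t-G_t|\le C$, and that for every $z$,

$$\int|\bar G_t(x,z)|f(x)\,dx\le C,\qquad \int\bar G_t(x,z)^2f(x)\,dx\le C\nu .$$

In particular $\operatorname{var}Z_t\le C\sigma^2$.

**LEMMA 5.1.** *Let $Z=(Z_t)_{t\in T}$ be any vector of the form (5.1), with centered $\lambda_t$ and symmetric $G_t$ satisfying (5.3). Let $Y$ be Gaussian with the same mean and covariance. Let $F$ be a smooth function on $\mathbb R^T$ for which the absolute values of all partial derivatives of order $k$ sum to at most $K_k$, for $k=2,3$. Then*

$$|EF(Z)-EF(Y)|\le(\log n)^C\big(K_2\sigma^2\nu^{-1/2}+K_3\sigma^3n^{-1/2}\big).$$

*Moreover, $E\min_tZ_t=E\min_tY_t+o(\sigma)$.*

**PROOF.** Write $Z-\mu=\sum_id_i$, where the martingale difference $d_i$ has coordinates $\psi_{it}(X_i)$, with

$$\psi_{it}(x)=n^{-1}\lambda_t(x)+2n^{-2}\sum_{j<i}\bar G_t(x,X_j).$$

Lemma 6.1(ii) gives $\psi_{it}(x)=O^*(\sigma n^{-1/2})$ for each $x$, and the same bound holds if one term of the sum is omitted. Hence $\max_t|d_{it}|=O^*(\sigma n^{-1/2})$.

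The conditional covariance of $d_{it}$ and $d_{iu}$, given $X_1,\dots,X_{i-1}$, is $\Gamma_{itu}=\int\psi_{it}\psi_{iu}f$. Omitting the terms that contain $X_j$ changes it by

$$2n^{-2}\int\big[\bar G_t(x,X_j)\psi^{-}_{iu}(x)+\bar G_u(x,X_j)\psi^{-}_{it}(x)\big]f(x)\,dx+O(\nu n^{-4}),$$

where $\psi^-$ denotes $\psi$ with that term omitted. Condition on $X_j$ and apply Minkowski's integral inequality. The change is then seen to be $O^*(\sigma n^{-5/2})$. By Lemma 6.1(i),

$$\max_{t,u}|\Gamma_{itu}-E\Gamma_{itu}|=O^*(\sigma n^{-2})=O^*(\sigma^2n^{-1}\nu^{-1/2}).$$

Represent $Y-\mu$ as $\sum_ie_i$, where the $e_i$ are independent centered Gaussian vectors, independent of the sample, with covariances $E\Gamma_{itu}$. Then $\max_t|e_{it}|=O^*(\sigma n^{-1/2})$. With $R_i=\mu+\sum_{j<i}d_j+\sum_{j>i}e_j$,

$$EF(Z)-EF(Y)=\sum_iE\big[F(R_i+d_i)-F(R_i+e_i)\big].$$

Expand each term about $R_i$. The linear terms have mean zero. The quadratic terms contribute at most $K_2E\max_{t,u}|\Gamma_{itu}-E\Gamma_{itu}|$. The remainders contribute at most $K_3E(\max_t|d_{it}|^3+\max_t|e_{it}|^3)$. Summing over $i$ proves the first assertion.

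For the second, take $F(z)=-\beta^{-1}\log\sum_te^{-\beta z_t}$. This is within $\beta^{-1}\log\#T$ of $\min_tz_t$, and has $K_2\le2\beta$ and $K_3\le6\beta^2$. Choose $\beta=(\log n)^2/\sigma$. □

Now let $Z_t=\Delta_t$. The two sums in (5.1) are uncorrelated, so (4.2) and the bound $|\bar G_t-G_t|\le C$ give, for $t\ne u$,

$$\operatorname{var}(Z_t-Z_u)\ge2(n-1)n^{-3}E\big[(\bar G_t-\bar G_u)(X_1,X_2)^2\big]\ge c\sigma^2 .$$

Put

$$\beta=(\gamma\sigma)^{-1},\qquad p_t(z)=e^{-\beta z_t}\Big/\sum_ue^{-\beta z_u},\qquad F=1-\sum_tp_t^2 .$$

Since $\partial p_t/\partial z_u=-\beta p_t(\delta_{tu}-p_u)$, this $F$ has $K_k\le C\beta^k$. If the two smallest coordinates of $z$ differ by at most $\gamma\sigma$, then $\max_tp_t\le(1+e^{-1})^{-1}$, and so $F(z)\ge\frac14$. The probability in the theorem is therefore at most $4EF(Z)$.

Gaussian integration by parts yields

$$-E\sum_tp_t(Y)(Y_t-\mu_t)=\frac\beta2\,E\sum_{t,u}p_t(Y)p_u(Y)\operatorname{var}(Y_t-Y_u). \tag{5.4}$$

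The left side is at most $E\max_t|Y_t-\mu_t|\le C\sigma(\log n)^{1/2}$. The right side is at least $c\beta\sigma^2EF(Y)$. Thus $EF(Y)\le C\gamma(\log n)^{1/2}$, and Lemma 5.1 completes the proof. □

## 6. Statement of additional lemmas.

The first lemma holds for any bounded density.

**LEMMA 6.1.** (i) *If a statistic $F$ changes by $O^*(a)$ when any one observation is replaced by an independent copy, then $F-EF=O^*(an^{1/2})$.*

(ii) *Suppose $|W|\le a$ and $W(y,z)=0$ for $|y-z|>C/k$, where $1\le k\le n$. Then for every $x$ and every $J\subset\{1,\dots,n\}$,*

$$\sum_{j\in J}\bar W(x,X_j)=O^*\big(a(n/k)^{1/2}\big),\qquad\sum_{i\ne j}\bar W(X_i,X_j)=O^*\big(ank^{-1/2}\big).$$

Now return to the setting of Section 2. The argument $f$ of $\Delta$ and $M$ is dropped when it is clear. Write $P_n\phi=n^{-1}\sum_i\phi(X_i)$, $P\phi=\int\phi f$ and $G_N(y,z)=NG(Ny,Nz)$. Define

$$M_0(N)=\frac Nn\int_0^1G(y,y)\,dy+N^{-2r}\int_0^1b^2\int(f^{(r)})^2 .$$

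Over $\mathscr F_s$, the functions $f,\dots,f^{(r)}$ are uniformly bounded. Also $\int(f^{(r)})^2$ is bounded away from zero, because $f$ has mass one and bounded support. So the real minimizer $N_0$ of $M_0$ lies between $c\nu$ and $C\nu$. Let $\mathscr W$ be the set of integers with $|N/N_0-1|\le\nu^{-1/15}$.

**LEMMA 6.2.** *Let $s\ge r+\frac13$. For $f\in\mathscr F_s$ and real $N\in[1,n]$,*

$$A_Nf(x)-f(x)=N^{-r}b(Nx)f^{(r)}(x)+O(N^{-s}), \tag{6.1}$$

$$M(N)=M_0(N)+O(n^{-1}+N^{-r-s}), \tag{6.2}$$

$$\Delta(N)-M(N)=O^*(N^{-r}n^{-1/2}+N^{1/2}n^{-1}). \tag{6.3}$$

*If $Z(N)$ is any family of variables that satisfies (6.3) in place of $\Delta(N)$, then with high probability*

$$\min_{N\notin\mathscr W}Z(N)\ge\min_{N\in\mathscr W}Z(N)+c\,\nu^{-2r-2/15}, \tag{6.4}$$

*the minima being over integers in $[\log n,n]$.*

**LEMMA 6.3.** *If the estimator is anchored, then for large $n$, all $f\in\mathscr F_s$ and all distinct $N,N'\in\mathscr W$,*

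$$\iint[G_N(y,z)-G_{N'}(y,z)]^2f(y)f(z)\,dy\,dz\ge c\nu .$$

**LEMMA 6.4.** *Let $s>r+\frac12$ and $b_0=\int_0^1b$. There is a random variable $\zeta$, not depending on $N$, such that for $\nu/\log n\le N\le\nu\log n$,*

$$S(N)=\Delta(N)+\zeta-2b_0N^{-r}(P_n-P)f^{(r)}+O^*(\rho\sigma).$$

## 7. Proofs of Theorems 2.1 and 2.3.

**PROOF OF THEOREM 2.1.** The term containing $b_0$ in Lemma 6.4 is the tilt described in Section 1. Since $\nu^{-r}n^{-1/2}=\sigma$, it is $O^*(\sigma)$ over the range searched. The margin in (6.4) exceeds $\sigma=\nu^{-2r-1/2}$ by a power of $n$. Hence, with high probability, both $\hat N_f$ and $\hat N$ lie in $\mathscr W$.

Across $\mathscr W$ the tilt varies by only $O^*(\sigma\nu^{-1/15})$. Therefore

$$\eta\equiv\max_{N,N'\in\mathscr W}\big|[S(N)-\Delta(N)]-[S(N')-\Delta(N')]\big|=O^*(\rho\sigma).$$

Whenever $\hat N$ and $\hat N_f$ are in $\mathscr W$, the inequality $S(\hat N)\le S(\hat N_f)$ gives

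$$0\le\Delta(\hat N)-\Delta(\hat N_f)\le\eta. \tag{7.1}$$

Since $\rho$ tends to zero faster than any negative power of $\log n$, we have $\eta\le\rho^{1/2}\sigma$ with high probability.

The family indexed by $T=\mathscr W$ satisfies (4.1) by (6.1), and (4.2) by Lemma 6.3, after the constant $B$ in those conditions is enlarged. Theorem 4.1 with $\gamma=\rho^{1/2}$ now gives

$$P_f[\hat N\ne\hat N_f]\le C(\rho\log n)^{1/2}+(\log n)^C\rho^{-3/2}\nu^{-1/2}+O(n^{-1}),$$

which tends to zero uniformly in $f$. □

**PROOF OF THEOREM 2.3.** We always have $\Delta(N)\le Cn$. Thus the exceptional events of Lemma 6.2 contribute $o(\sigma)$ to the expectations, and all minima may be restricted to $\mathscr W$. This applies to the minimum of $M$ as well, by (6.4) with $Z=M$. Since $E\eta=o(\sigma)$, formula (2.2) follows from (7.1).

By Lemma 5.1,

$$E\Delta(\hat N_f)=E\min_{N\in\mathscr W}Y_N+o(\sigma).$$

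Here $Y$ is Gaussian with means $M(N)$, variances at most $C\sigma^2$, and $\operatorname{var}(Y_N-Y_{N'})\ge c\sigma^2$ for $N\ne N'$. The bound $E\max_N|Y_N-M(N)|\le C\sigma(\log n)^{1/2}$ gives the upper inequality in (2.1).

For the lower inequality, use the integers within $\nu^{1/2}$ of $N_0$. By (6.2), these have $M(N)\le\min M+o(\sigma)$. Sudakov's inequality states that $k$ centered jointly Gaussian variables with pairwise $L^2$ distances at least $d$ have expected maximum at least $cd(\log k)^{1/2}$ (Ledoux and Talagrand (1991), Theorem 3.18). Applying it to the variables $M(N)-Y_N$ proves (2.1).

Now let $A$ be an orthogonal projection, so that $G_N=A_N$ and $A_N^*(A_Nf-f)=0$ almost everywhere. Put

$$Q_N=n^{-2}\sum_{i\ne j}\bar G_N(X_i,X_j),\qquad V_N=-2(P_n-P)(A_Nf-f).$$

Let $Z(N)=CV(N)+2(P_n-P)f+\int f^2$, which is also minimized by $\hat N_c$. Hoeffding's decomposition gives

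$$Z(N)=\Delta(N)+V_N-2n(n-1)^{-1}Q_N .$$

By Lemma 6.1 this family satisfies (6.3), so $\hat N_c\in\mathscr W$ with high probability. On $\mathscr W$, formulas (5.1) and (5.2) show that, up to errors $O^*(\nu n^{-3/2})$,

$$\Delta=M+Q,\qquad Z=M-Q+V.$$

Since $\Delta(\hat N_c)\ge\min(\Delta+Z)-\min Z$, it follows that

$$E\Delta(\hat N_c)\ge E\min_{\mathscr W}(2M+V)-E\min_{\mathscr W}(M-Q+V)-o(\sigma).$$

By Lemma 5.1, $Q$ and $V$ may be replaced in each minimum by Gaussian vectors. These may be taken independent, since $Q$ and $V$ are uncorrelated. Jensen's inequality, conditionally on $V$, then gives $E\min(M-Q+V)\le E\min(M+V)$. Finally, $\min(2M+V)\ge\min M+\min(M+V)$. This proves (2.3). □

## 8. Proofs of Theorems 2.2 and 2.4.

Fix an infinitely differentiable $f_0\in\mathscr F_s$ with Hölder constant at most $B/2$. In this section $N_0$ and $M_0$ refer to $f_0$, so that $N_0/\nu$ is constant.

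Suppose two densities $f$ and $\tilde f$ agree outside a fixed compact set, on which they are bounded below and differ by $O(n^{-1/2})$. The likelihood ratios of the sample then have second moments at most $(1+C/n)^n$. So for every event $\mathscr E$,

$$P_f[\mathscr E]\le CP_{\tilde f}[\mathscr E]^{1/2},\qquad P_{\tilde f}[\mathscr E]\le CP_f[\mathscr E]^{1/2}. \tag{8.1}$$

Both proofs show that one and the same sample has different optima under densities related in this way.

**PROOF OF THEOREM 2.2.** There is a compact interval on which $f_0>0$ and $f_0^{(r)}$ is not constant. Choose an infinitely differentiable $\phi$, supported there, with $\int\phi=0$ and $\int f_0\phi^{(r)}\ne0$. For $0\le\theta\le1$ and large $n$, the function $f_\theta=f_0+\theta n^{-1/2}\phi$ belongs to $\mathscr F_s$. Stochastic orders below are under $f_0$.

Let $N$ be real, in the interval $I$ given by $|N/N_0-1|\le2\nu^{-1/15}$. By (6.2), the minimizer $N_*$ of $M(\cdot,f_0)$ over $I$ is an interior point. Applied to smooth compactly supported functions, $A_N$, $A_N^*$ and $A_N^*A_N$ give smooth functions of $1/N$. Their Taylor expansions may therefore be differentiated. Consequently, uniformly on $I$,

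$$\frac{\partial^2}{\partial N^2}M(N,f_0)=\frac{2\alpha_1+o(1)}{n\nu} \tag{8.2}$$

for a constant $\alpha_1>0$. Next, $\Delta(N,f_\theta)-\Delta(N,f_0)$ equals $-2\theta n^{-1/2}P_nA_N^*\phi$ plus a term free of $N$. Since $P_n\phi^{(r)}\to\int f_0\phi^{(r)}$, there is a constant $\alpha_2\ne0$ such that, uniformly on $I$,

$$\frac{\partial}{\partial N}\big[\Delta(N,f_\theta)-\Delta(N,f_0)\big]=\frac{\theta\,[\alpha_2+o_p(1)]}{n\nu^{1/2}}. \tag{8.3}$$

It remains to treat $D(N)=\Delta(N,f_0)-M(N,f_0)$. Here $G(y,z)=g(y-z)$, and $g$ is Lipschitz because $K$ has bounded variation. So $D$ is absolutely continuous, and $ND'(N)$ has the form (5.1) with mean zero.

Its quadratic kernel is $N\tilde g(N(y-z))$, where $\tilde g(u)=(ug(u))'$ is bounded and compactly supported. By (5.2), its linear kernel is the centered version of $-2rb_0N^{-r}f_0^{(r)}+o(\nu^{-r})$. Dilation is continuous in $L^2$, so computing variances gives

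$$E\,D'(N_*)^2=O(n^{-2}\nu^{-1}),\qquad\sup_{N\in I}E\big[D'(N)-D'(N_*)\big]^2=o(n^{-2}\nu^{-1}).$$

Write $N=N_*+x\nu^{1/2}$, $\xi=n\nu^{1/2}D'(N_*)$ and $\omega(x)=n\nu^{1/2}D'(N)-\xi$. Then $\xi=O_p(1)$. With $x$ and $y$ confined to the range corresponding to $I$,

$$\sup_x\,(1+x^2)^{-1}\Big|\int_0^x\omega\Big|\le\int\frac{|\omega(y)|}{1+y^2}\,dy=o_p(1).$$

Together with (8.2) and (8.3), this shows that, uniformly on $I$,

$$n\big[\Delta(N,f_\theta)-\Delta(N_*,f_\theta)\big]=\alpha_1x^2+(\xi+\alpha_2\theta)x+o_p(1)(1+x^2).$$

By (6.4) and (8.1), $\hat N_{f_\theta}\in I$ with probability tending to one. The integers have spacing $\nu^{-1/2}$ on the $x$ scale. Hence, for each fixed $\theta$,

$$\nu^{-1/2}(\hat N_{f_\theta}-N_*)=-(\xi+\alpha_2\theta)/(2\alpha_1)+o_p(1).$$

Take $\theta=1/J,2/J,\dots,1$ and $\varepsilon<|\alpha_2|/(8\alpha_1J)$. The $J$ events $\{|\tilde N-\hat N_{f_\theta}|\le\varepsilon\nu^{1/2}\}$ are disjoint outside an event of probability $o(1)$ that does not depend on $\tilde N$. One of them has probability at most $J^{-1}+o(1)$ under $f_0$. By (8.1), its probability under the corresponding $f_\theta$ is at most $CJ^{-1/2}+o(1)$. Let $J\to\infty$. □

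**PROOF OF THEOREM 2.4.** Now $\nu=n^{1/3}$, $\sigma=\nu^{-5/2}$ and

$$b(x)=\lfloor x\rfloor+\tfrac12-x=\sum_{k\ge1}(\pi k)^{-1}\sin2\pi kx$$

almost everywhere. Choose an infinitely differentiable $\phi$, with compact support inside $\{f_0>0\}$, such that $\phi f_0'$ is nonnegative and not identically zero. For integers $d$, put $\chi(d)=\int\phi f_0'\cos(2\pi dx)\,dx$. Then $\chi(d)\to0$ as $|d|\to\infty$, and $\chi(0)>\sup_{d\ne0}\chi(d)$.

Let $N_1=\lfloor N_0\rfloor$ and $N_2=N_1+\lfloor\nu^{1/2}\rfloor$. Define

$$g_j(x)=-(2\pi N_j)^{-1}[\phi(x)\cos2\pi N_jx]'=\phi(x)\sin2\pi N_jx+O(\nu^{-1}),$$

which has integral zero. Apply (6.1) to $f_0$ with $s=2$, and insert the Fourier series of $b$. For $|N/N_0-1|\le\frac1{10}$, all frequencies other than $N-N_j$ are removed by an integration by parts. This leaves

$$\int(A_Nf_0-f_0)g_j=(2\pi N)^{-1}\chi(N-N_j)+O(\nu^{-2}). \tag{8.4}$$

Choose $s'$ with $\max(s,\frac43)<s'<\frac32$, and put $a=\nu^{-s'}$. For a constant $\tau$ to be fixed below, let

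$$f_*=f_0+ag_1+ag_2,\qquad f_\pm=f_*\pm\tau n^{-1/2}g_1 .$$

For large $n$ these belong to $\mathscr F_s$. They also belong to $\mathscr F_{4/3}$ for a suitable $B$, so Lemma 6.2 applies. Each has the form $f=f_0+a_1g_1+a_2g_2$ with $a_j\sim a$, and has $\int(f')^2\to\int(f_0')^2$. In particular $|\hat N_f/N_0-1|\le\frac1{10}$ with high probability. Since $A_N$ is an orthogonal projection, (8.4) gives, in that range,

$$M(N,f)=M_0(N)-(\pi N)^{-1}\sum_{j=1}^2a_j\chi(N-N_j)+O(a^2). \tag{8.5}$$

Here $a^2=o(\sigma)$ and $M_0(N_j)-M_0(N_0)=O(n^{-1})$. Therefore $M(N,f)$ at any integer of this range other than $N_1,N_2$ exceeds its values at both of them by at least $ca/\nu$. That margin is larger than $\sigma$ by a power of $n$. By (6.3) and (8.1), both $\hat N_{f_+}$ and $\hat N_{f_-}$ lie in $\{N_1,N_2\}$ with $P_{f_*}$-probability tending to one.

Under $f_*$, the difference $D=\Delta(N_1,f_*)-\Delta(N_2,f_*)$ has variance $O(\sigma^2)$. By (8.5), its mean is $O(a\nu^{-3/2}+a^2)=o(\sigma)$. Also, by (8.4),

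$$\Delta(N_1,f_\pm)-\Delta(N_2,f_\pm)=D\mp2\tau n^{-1/2}\int(\hat f_{N_1}-\hat f_{N_2})g_1=D\mp\tau\sigma[\alpha+o_p(1)],$$

where $\alpha=\chi(0)\nu/(\pi N_0)>0$.

Fix $\tau$ large. By Chebyshev's inequality, the event $\{\hat N_{f_+}=N_1,\ \hat N_{f_-}=N_2\}$ has $P_{f_*}$-probability at least $\frac12$ for large $n$. Thus, for any $\tilde N$, one of the two events $\{\tilde N\ne\hat N_{f_\pm}\}$ has $P_{f_*}$-probability at least $\frac14$. By (8.1), its probability under the corresponding $f_\pm$ is bounded away from zero. □

## APPENDIX

**Proofs of the lemmas in Section 6.**

**PROOF OF LEMMA 6.1.** Write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. For martingale differences $d_i$ and $q\ge2$, Theorem 3.2 of Burkholder (1973) and Minkowski's inequality give

$$\Big\|\sum_i d_i\Big\|_q\le Cq\Big(\sum_i\|d_i\|_q^2\Big)^{1/2}.$$

The $i$th martingale difference of $F$ is a conditional expectation of the change caused by replacing $X_i$. This proves (i).

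For (ii), write

$$\bar W(x,X_j)=[W(x,X_j)-EW(x,X_j)]-[w(X_j)-Ew(X_j)],$$

where $w(z)=EW(X_1,z)$ satisfies $|w|\le Ca/k$. These variables are centered, are bounded by $4a$, and have variance at most $Ca^2/k$. By Bernstein's inequality, their sum has $L^q$ norm at most $Ca[(qn/k)^{1/2}+q]$. This gives the first bound, which also holds with the arguments of $\bar W$ interchanged. Replacing one observation therefore changes the double sum by $O^*(a(n/k)^{1/2})$, and (i) gives the second bound. □

**PROOF OF LEMMA 6.2.** Formula (6.1) is Taylor's theorem combined with the moment conditions on $A$.

Let $u$ be bounded with period one, and let $w$ be compactly supported and Hölder of exponent $\alpha\le1$. Splitting the integral into periods shows that

$$\int u(Nx)w(x)\,dx=\int_0^1u\int w+O(N^{-\alpha}).$$

Apply this with $u=b^2$ to the integrated squared bias. Apply it also with $u(y)=G(y,y)$ to the integrated variance, which is

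$$n^{-1}\Big[N\int G(Ny,Ny)f(y)\,dy-\int(A_Nf)^2\Big].$$

This proves (6.2). In the decomposition (5.1) of $\Delta(N)$, we have $|\lambda_N|\le C(N^{-r}+N/n)$ and $|G_N|\le CN$. So (6.3) follows from Lemma 6.1.

Next, divide the bound in (6.3) by $M_0(N)$. The ratio is at most $CN^{-1/2}$ for every $N$, by the inequality of arithmetic and geometric means. It is also at most $C(N^rn^{-1/2}+N^{2r+1/2}n^{-1})$. Use the first estimate when $N\ge\nu^{1/2}$ and the second otherwise. In both cases the ratio is at most $C\nu^{-1/4}$. Combined with (6.2), this shows that with high probability

$$|Z(N)/M_0(N)-1|\le C\nu^{-1/6}\quad\text{for }\nu^{1/2}\le N\le n,$$

$$Z(N)\ge\tfrac12M_0(N)\ge c\nu^{-r}\quad\text{for }\log n\le N<\nu^{1/2}.$$

Outside $\mathscr W$ we have $M_0(N)\ge(1+c\nu^{-2/15})M_0(N_0)$. At the integer nearest $N_0$ we have $M_0(N)\le(1+C\nu^{-2})M_0(N_0)$. Since $\frac2{15}<\frac16$, (6.4) follows. □

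**PROOF OF LEMMA 6.3.** Let $\Phi(y)$ be the function $u\mapsto G(y,y+u)$, regarded as an element of $L^2(\mathbb R)$. Then $\Phi$ is bounded and has period one. It is not almost everywhere constant, because the estimator is anchored. For any $\Psi$ of period one and any $N\ge1$,

$$\int\|\Psi(Ny)\|^2f(y)^2\,dy\le C\int_0^1\|\Psi(y)\|^2\,dy. \tag{A.1}$$

Put $\theta=N'/N$, which tends to one uniformly. Substituting $z=y+u/N$ turns the integral in the lemma into $N$ times

$$\iint\big[G(Ny,Ny+u)-\theta G(N'y,N'y+\theta u)\big]^2f(y)f(y+u/N)\,du\,dy .$$

Replacing $f(y+u/N)$ by $f(y)$ changes this by $O(N^{-1})$. Replacing the two explicit factors $\theta$ by 1 changes it by $o(1)$. This follows from (A.1), continuity of dilation in $L^2$, and dominated convergence. So it suffices to bound from below

$$\int\|\Phi(Ny)-\Phi(N'y)\|^2f(y)^2\,dy. \tag{A.2}$$

Replace $\Phi$ by its Fourier sum $\sum_{|k|\le k_0}\Phi_ke^{2\pi iky}$. By (A.1), the square root of (A.2) changes by an amount that tends to zero as $k_0\to\infty$, uniformly in $N$, $N'$ and $f$.

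Expand the square with $k_0$ fixed. Terms arising from two different indices $k$ have frequency at least $N/2$ for large $n$. They are $O(N^{-1})$, since $f^2$ is Lipschitz with bounded support. The other terms sum to

$$2\sum_{0<|k|\le k_0}\|\Phi_k\|^2\int\big[1-\cos2\pi k(N-N')y\big]f(y)^2\,dy .$$

Each integral here exceeds a positive constant that does not depend on $k$, $N$, $N'$ or $f$. Indeed, for a nonzero integer $j$, the part of $[-B,B]$ where $1-\cos2\pi jy<\delta$ has measure at most $C\delta^{1/2}$. For small $\delta$, the rest of $[-B,B]$ carries at least half the mass of $f$, and the integral of $f^2$ over it is at least $1/(8B)$.

Some $\Phi_k$ with $k\ne0$ is nonzero. Taking first $k_0$ and then $n$ large proves the lemma. □

**PROOF OF LEMMA 6.4.** Define

$$W(y,z)=\int A_N(x,y)\big[L_m(x-z)-L_m(y-z)\big]\,dx,$$

and let $U_n$ denote the average over pairs $(X_i,X_j)$ with $i\ne j$. Since $\int A_N(x,y)\,dx=1$ and $\int\hat f_Nf=P_nA_N^*f$,

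$$S(N)-\Delta(N)=\zeta-2\big[U_nW-P_n(A_N^*f-f)\big],$$

with $\zeta$ free of $N$. The two marginal means of $W$ are

$$EW(y,X_1)=A_N^*(L_m*f)(y)-(L_m*f)(y),$$

$$w(z)\equiv EW(X_1,z)=\int L_m(x-z)(A_Nf-f)(x)\,dx .$$

Put $g=L_m*f-f$. By Hoeffding's decomposition, the bracket above equals

$$P_n(A_N^*g-g)+(P_n-P)w+U_n\bar W. \tag{A.3}$$

For the first term, the moment conditions on $L$ give $|g|\le Cm^{-s}$. The term has mean $\int(A_Nf-f)g=O(N^{-r}m^{-s})$, and deviates from it by $O^*(m^{-s}n^{-1/2})$. It is therefore

$$O^*(\nu^{-r}m^{-s})=O^*\big(\sigma\nu^{r+1/2-s}\rho^{-s}\big).$$

This is $O^*(\rho\sigma)$ because $s>r+\frac12$.

For the second term, insert (6.1) into $w$ and replace $f^{(r)}(x)$ by $f^{(r)}(z)$. Since $L$ is Lipschitz, $\int L_m(x-z)b(Nx)\,dx=b_0+O(m/N)$. Hence

$$w(z)=N^{-r}\big[b_0f^{(r)}(z)+O(m/N+m^{r-s})\big],$$

and Lemma 6.1(i) gives

$$(P_n-P)w=b_0N^{-r}(P_n-P)f^{(r)}+O^*(\rho\sigma).$$

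For the third term, $|W|\le Cm^2/N$, and $W(y,z)=0$ when $|y-z|>C/m$. By Lemma 6.1(ii),

$$U_n\bar W=O^*\big(m^{3/2}N^{-1}n^{-1}\big)=O^*(\rho^{3/2}\sigma).$$

Substituting these three estimates into (A.3) proves the lemma. □
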